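# Dirac spectrum of the one-flavor Schwinger model: Breakdown of random matrix universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct the microscopic limit of the Dirac spectrum of two-dimensional QED with one flavor on a square torus, at any fixed topological charge. The fermion is either massless or has a microscopic mass, with the mass term point-split at an arbitrary fixed distance. The limit is the spectrum of a Cauchy kernel acting between two Gaussian multiplicative chaos measures. Its partition function is exactly that of chiral random matrix theory, so all Leutwyler–Smilga sum rules hold. Nevertheless, its law differs from the random matrix law for every topological charge and every microscopic mass. We also show that the Banks–Casher formula $\Sigma=\pi\rho(0)$ fails for the infinite-volume density of the massless model: if $\rho(0)$ exists, then $\pi\rho(0)<\tfrac78\Sigma$. The proofs use an exact link between the massive and massless gauge ensembles.

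---

In a gauge theory with chiral condensate $\Sigma$ and volume $V$, the lowest Dirac eigenvalues $\lambda_n$ are of order $1/\Sigma V$. Shuryak, Verbaarschot and Zahed [1] proposed that the rescaled eigenvalues $\xi_n=\Sigma V\lambda_n$ follow chiral random matrix theory (RMT). A central argument is that RMT reproduces the finite-volume partition function of Leutwyler and Smilga [2], and hence all of their sum rules. For one massless flavor, Dyson index $\beta=2$ and topological charge $\nu\ge0$, the predicted density is

$$
\rho_{\rm RMT}(\xi)=\tfrac12\,\xi\,\big[J_{\nu+1}(\xi)^2-J_\nu(\xi)J_{\nu+2}(\xi)\big]. \tag{1}
$$

It vanishes like $\xi^{2\nu+3}$ at the origin. It tends to $1/\pi$ at infinity, as the Banks–Casher formula [3] requires.

The prediction for a mass $m=\mu/\Sigma V$ is the massless one reweighted by $\prod_n(1+\mu^2/\xi_n^2)$ [4]. Akemann and Kanzieper [5] observed that a $\beta$-fold degenerate massive flavor acts as one extra eigenvalue at negative energy. They deduced massive universality from massless universality. In a matrix model, then, a mass is a mild perturbation of the spectrum. It is natural to ask whether the same holds in a gauge theory.

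The standard test case is the one-flavor Schwinger model. Its condensate and massless determinant are known exactly [6], and its sum rules have been derived directly [7]. Lattice studies have reported agreement with RMT [8,9]. Disagreement was found in the quenched model, whose condensate diverges [9]. There are also reasons for doubt. In two dimensions the Thouless energy [10] is comparable to the level spacing, and zero modes in a random vector potential are multifractal [11]. To our knowledge, the microscopic limit of the one-flavor model has not been determined.

In this Letter we determine it and prove that it is not given by RMT. The mechanism is a link between the massive and massless theories that differs from the one in Ref. [5]: a mass adds an ideal gas of about $\mu$ vortices to the gauge field. This representation is a form of the classical bosonization and instanton formulas [7,12]. The new point is that the vortices change the statistics of about $\mu$ Fourier modes of the field. Since the two ensembles differ only by a function of the Dirac eigenvalues, the spectrum must register this extensive change.

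We first define the model. Let $T=\mathbb C/L(\mathbb Z+i\mathbb Z)$ and $V=L^2$. We choose units in which the gauge coupling is $\sqrt\pi$, so that the Schwinger boson has unit mass and $\Sigma=e^{\gamma_E}/2\pi$. Define functions $G$, of mean zero, $Y$ and $C$ on $T$ by

$$
-\Delta G=4\pi(\delta-1/V),\qquad (1-\Delta)Y=4\pi\delta,\qquad C=G-Y+4\pi/V. \tag{2}
$$

The Fourier multiplier of $C$ is $\hat C(p)=4\pi/[p^2(1+p^2)]$ for $p\neq0$. Let $\vartheta$ be the multiple of $e^{-G}$ with $\vartheta(x)\sim|x|^2$ as $x\to0$. Throughout, $c,c'$ denote positive constants that may change from line to line.

Up to gauge transformations, a field of topological charge $\nu\ge0$ consists of a constant-curvature connection on a line bundle of degree $\nu$ and a real function $h$ of mean zero. We label the connection by the point $a\in T$ equal to the sum of the zeros minus the sum of the poles of any meromorphic section. The positive Dirac eigenvalues $\lambda_1\le\lambda_2\le\dots$ are the nonzero singular values of

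$$
W=e^{h/2}\,(2\bar\partial_a)\,e^{-h/2}.
$$

Let $\theta_1,\dots,\theta_\nu$ be orthonormal holomorphic sections. The Maxwell weight times the regularized product of the $\lambda_n^2$ gives the massless ensemble [6]

$$
dP_{L,0}\;\propto\; w(a)\,\Gamma\,da\,d\mathbb P(h),\qquad
\Gamma=\det\Big(\int\bar\theta_i\theta_j\,e^{h}\Big). \tag{3}
$$

Here $\mathbb P$, with expectation $\mathbb E$, is the centered Gaussian law with covariance $C$. For $\nu=0$ we have $w=\vartheta$ and $\Gamma=1$. For $\nu>0$ we have $w=1$.

Let $S(x,y)$ be the kernel of the right inverse of $2\bar\partial_a$ whose range is orthogonal to the $\theta_j$. Its singularity is $1/[2\pi(x-y)]$. The numbers $1/\lambda_n$ are the singular values of $K=(1-\Pi)e^{h/2}Se^{-h/2}$, where $\Pi$ projects on $\ker W$.

Let $\Delta_k$ be the determinant of order $k+\nu$ whose $i$th row is $(\theta_1(x_i),\dots,\theta_\nu(x_i),S(x_i,y_1),\dots,S(x_i,y_k))$. We regard the $x_i$ as positive and the $y_l$ as negative unit charges. We write $q_i$ and $r_i$ for the signs and positions of all $N=2k+\nu$ charges. By the Fredholm and Gram expansions, the mass factor $\det(1+m^2K^\dagger K)$ is

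$$
\mathcal D_m=\frac1\Gamma\sum_{k\ge0}\frac{m^{2k}}{k!\,(k+\nu)!}\int|\Delta_k|^2\,e^{\sum_i q_ih(r_i)}\,d^Nr. \tag{4}
$$

The integrals have the usual logarithmic ultraviolet divergence. We regulate it by restricting to $|x_i-y_l|\ge\varepsilon$ for a fixed $\varepsilon>0$. The massive ensemble is $P_{L,m}\propto\mathcal D_mP_{L,0}$. The massless ensemble involves no cutoff.

To describe the limit, work on the unit torus and let $h$ be the Gaussian field with covariance $G$. Let $M_\pm$ be the chaos measures $:\!e^{\pm h}\!:dx$, normalized to have mean $dx$ [13]. Put $\kappa=\pi\lim_{x\to0}|x|e^{G(x)/2}$. Define $1/\xi_n$ to be the singular values of

$$
\kappa\,(1-\Pi)\,S:\;L^2(M_-)\to L^2(M_+), \tag{5}
$$

where $\Pi$ now projects on the span of the $\theta_j$ in $L^2(M_+)$. Let $P_0$ be given by Eq. (3) with $e^hdx$ replaced by $M_+$, and let $P_\mu\propto\prod_n(1+\mu^2/\xi_n^2)\,P_0$. Expectations are denoted by $E_{L,m}$ and $E_\mu$.

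**Theorem 1.** *Fix $\nu\ge0$, $\mu\ge0$ and $\varepsilon>0$, and put $m=\mu/\Sigma V$. As $L\to\infty$, the finite-dimensional distributions of $(\Sigma V\lambda_n)$ under $P_{L,m}$ converge to those of $(\xi_n)$ under $P_\mu$. Moreover,*

$$
\lim_{L\to\infty}E_{L,0}\,\mathcal D_m=E_0\prod_n\Big(1+\frac{\mu^2}{\xi_n^2}\Big)=\nu!\,\Big(\frac2\mu\Big)^{\nu}I_\nu(\mu). \tag{6}
$$

Equation (6) is the partition function of Ref. [2] and of RMT.

**Theorem 2.** *The following hold for every $\nu\ge0$.*

*(a) The massless level density satisfies*

$$
\limsup_{\mu\to\infty}\frac1\mu\,E_0\sum_n\log\Big(1+\frac{\mu^2}{\xi_n^2}\Big)<\frac78. \tag{7}
$$

*For $\nu=0$ the corresponding lower limit is positive.*

*(b) $E_0\,\xi_1^{-4}=\infty$, and $E_\mu\,\xi_1^{-2}=\infty$ for every $\mu>0$.*

*(c) Under $P_\mu$, as $\mu\to\infty$, the smoothed level number $N_\mu=\sum_n\mu^2/(\xi_n^2+\mu^2)$ has mean $(\frac12+o(1))\mu$. Its variance lies between $c\mu$ and $(\frac14+o(1))\mu$.*

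For the density (1), the limit in Eq. (7) equals $1$. So the massless limit is not the RMT law. A change of scale cannot repair this, because Eq. (6) fixes the scale. Both massive laws arise from the massless ones by the same positive reweighting, so they differ for every $\mu$ as well. Part (b) shows that the repulsion from the origin predicted for $\nu\ge1$ is absent, since in RMT both moments are then finite.

The density deficit persists when the volume is sent to infinity first. We take $\nu=0$, the only sector that contributes to the massless partition function.

**Theorem 3.** *Let $\nu=0$, and let $\mathcal N(\lambda)=\liminf V^{-1}E_{L,0}\#\{n:\lambda_n\le\lambda\}$ along any sequence $L\to\infty$. Then*

$$
\pi\liminf_{\lambda\downarrow0}\frac{\mathcal N(\lambda)}\lambda<\frac78\,\Sigma .
$$

We now derive the link on which all three theorems rest. It starts from the Frobenius–Fay identity [14], in the form

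$$
w(a)\,|\Delta_k|^2=b\,(2\pi)^{-2k}\,\vartheta\Big(\sum_iq_ir_i-a\Big)\prod_{i<l}\vartheta(r_i-r_l)^{q_iq_l}, \tag{8}
$$

where $b$ depends only on $\nu$ and $L$.

To verify it, note that in each variable $\Delta_k$ is a meromorphic section with zeros at the like charges and at most simple poles at the opposite ones. The degree and Abel's theorem locate its one remaining zero. Since the curvature is constant, the logarithm of the ratio of the two sides is harmonic in each variable, hence constant. Merging two opposite charges reduces $k$ by one and gives the factor $(2\pi)^{-2}$. For $k=\nu=0$ the identity is trivial. For $k=0<\nu$, the normalization $\int|\Delta_0|^2=\nu!$ and a common translation of the points show that $b$ does not depend on $a$.

Next write $e^{C}=Ae^{-Y}/\vartheta$ with a constant $A$, and define $\Sigma_L$ by $(\pi\Sigma_L)^2=\lim_{x\to0}e^{-Y(x)}/|x|^2$. Since $Y$ is the periodization of $2K_0(|x|)$, we have $\Sigma_L\to\Sigma$. Using $\sum_{i<l}q_iq_l=(\nu^2-N)/2$, the Gaussian shift formula gives

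$$
\mathbb E\Big[F(h)\,e^{\sum q_ih(r_i)}\Big]=A^{\nu^2/2}(\pi\Sigma_L)^N e^{-U}\prod_{i<l}\vartheta(r_i-r_l)^{-q_iq_l}\;\mathbb EF(h+u),
$$

where

$$
U=\sum_{i<l}q_iq_lY(r_i-r_l),\qquad u=\sum_iq_iC(\cdot-r_i).
$$

The product cancels the product in Eq. (8). Integration over $a$ removes the remaining factor $\vartheta$. With $z=m\Sigma_L$, we obtain for every $F\ge0$

$$
E_{L,0}\big[F(h)\,\mathcal D_m\big]=\frac{\nu!}{Z_0}\sum_{k\ge0}\frac{(z/2)^{2k}}{k!\,(k+\nu)!}\int e^{-U}\,\mathbb EF(h+u)\,d^Nr. \tag{9}
$$

Here $Z_0=\int e^{-U}d^\nu r=V^\nu(1+o(1))$ is the integral for $k=0$. Equation (9) is the link. It says that the massive field is a Gaussian field plus an independent gas of vortices with a short-range interaction.

The gas is stable, by Onsager's smearing argument [15]. Average $2K_0$ twice over a circle of radius $\varepsilon/2$, divide by $I_0(\varepsilon/2)^2$, and periodize. The resulting function $v$ is positive definite. By the addition theorem for $K_0$, it satisfies $0\le v\le Y$, with $v=Y$ for $|x|\ge\varepsilon$. Also $v(0)=O(\log(2+1/\varepsilon))$. Whenever opposite charges are at least $\varepsilon$ apart,

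$$
U\;\ge\; U_v:=\sum_{i<l}q_iq_l\,v(r_i-r_l)\;\ge\;-Nv(0)/2. \tag{10}
$$

**(i)** We first take the microscopic limit and prove Theorem 1. After rescaling to the unit torus, the field has covariance $-2\log(|x-y|+1/L)+O(1)$. Its Fourier multiplier increases with $L$, so the fields can be coupled with independent increments.

We use the following standard facts about this subcritical chaos [13].

- The normalized measures $M^L_\pm=e^{\pm h-C(0)/2}dx$ converge weakly, almost surely, to $M_\pm$.
- The limits have full support and no atoms.
- The mass of a square has finite moments of all real orders $p<2$. For $0<p<2$ the bounds are uniform in $L$.

We need one consequence. If $B_1,\dots,B_N$ are squares at positive mutual distances and $1<p<2$, then

$$
\sup_L\,\mathbb E\prod_iM^L_{q_i}(B_i)^p<\infty. \tag{11}
$$

To see this, interpolate between the given field and independent copies of it on the $B_i$. The cross-covariances are bounded. Gaussian integration by parts therefore bounds the logarithmic derivative of the expectation along the interpolation by a constant.

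By scaling, $1/\lambda_n$ is $Le^{C(0)/2}$ times the $n$th singular value of $(1-\Pi)S:L^2(M^L_-)\to L^2(M^L_+)$. Since $e^{C(0)}=A(\pi\Sigma_L)^2$, we have $Le^{C(0)/2}/\Sigma V\to\kappa$.

Fix $a$, and multiply $S$ by a continuous cutoff that vanishes for $|x-y|\le\delta$ and equals one for $|x-y|\ge2\delta$. The projected kernel is then continuous and converges uniformly, because the Gram matrix of the $\theta_j$ has an invertible limit. All even Schatten norms converge almost surely, and hence so do the singular values.

The omitted kernel has two parts. The part with $1/L\le|x-y|\le2\delta$ has expected squared Hilbert–Schmidt norm $O(\delta^2)$, because $|S|^2e^{-C}$ is bounded there. The same bound holds in the limit for the whole range $|x-y|\le2\delta$. In particular, the operator (5) is Hilbert–Schmidt.

For the other part, return to the original units. Suppose a kernel $R$ has bounded range and satisfies $|R(x,y)|\le c\,|x-y|^{-1}e^{(h(x)-h(y))/2}$. Then

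$$
\mathbb E\,{\rm tr}(R^\dagger R)^2\le c'V. \tag{12}
$$

This follows from the Hölder and Young inequalities, since the increments of $h$ over bounded distances have bounded variance and $1/|x|$ is locally in $L^{4/3}$. So this part has norm $O(V^{1/4})$ in probability, which is negligible compared with $V$. Letting $\delta\to0$, we find that $\Sigma V\lambda_n\to\xi_n$ in measure with respect to $da\,d\mathbb P$.

It remains to treat the weights. Let $X_k^L$ be $w\Gamma$ times the $k$th term of Eq. (4), with $\Gamma$ computed from $M^L_+$. Let $X_k$ be $w\Gamma$ times the term of order $\mu^{2k}$ in $\prod(1+\mu^2/\xi_n^2)$. It is given by the same nonnegative integrand, integrated against $M_\pm$. Hence $\liminf X_k^L\ge X_k$ almost surely.

By Eqs. (9) and (10) and dominated convergence, the mean of $X^L_k$ tends to a constant times

$$
\frac{\nu!\,(\mu/2)^{2k}}{k!\,(k+\nu)!}, \tag{13}
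$$

and these means have a summable bound that is uniform in $L$. Now insert a continuous cutoff supported on configurations of distinct points. By Eq. (11), the expectation then passes to the limit. Removing the cutoff shows that $X_k$ has the full limiting mean.

Scheffé's lemma gives $X^L_k\to X_k$ and $\sum_kX^L_k\to\sum_kX_k$ in $L^1$. Together with the convergence of the eigenvalues, this proves Theorem 1. ∎

The same argument gives the limiting form of Eq. (9):

> Under $P_\mu$, the field $h$ is distributed as a Gaussian field of covariance $G$ plus an independent sum $\sum_iq_iG(\cdot-r_i)$. The number $k$ has probability proportional to (13). Given $k$, the positions $r_i$ are independent and uniform.

**(ii)** We next show that the vortices force a deficit in the level density. We treat two determinants $D$ at once.

*Case A.* In the limiting theory take $D=\prod(1+\mu^2/\xi_n^2)$. Here $V=1$, $z=\mu\to\infty$, $U=U_v=0$ and $\hat C=4\pi/p^2$.

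*Case B.* Take $\nu=0$, and let $L\to\infty$ and then $m\to0$. Following Gaudin [16], put the two kinds of charge on two square lattices, one formed by the cell centers of the other. Choose the mesh $\eta$ to divide $L$, with $\eta\to1/\log(1/m)$ as $L\to\infty$. Write $[x]_\pm$ for the nearest points of the two lattices, and set

$$
\hat K(x,y)=e^{h([x]_+)/2}\,S([x]_+,[y]_-)\,e^{-h([y]_-)/2},\qquad D=\det(1+m^2\hat K^\dagger\hat K).
$$

Equations (4) and (9) hold for this $D$, with Lebesgue measure replaced by the lattice measures $\varpi_\pm$ of total mass $V$. Equation (10) holds with $\varepsilon=\eta/2$. In case A, $\varpi_\pm$ denotes Lebesgue measure.

**Lemma.** *In both cases, with $E$ the massless expectation,*

$$
\limsup\frac{E\log D}{zV}\le c_*:=\frac14-\frac12\log\frac32+\Big(1+\frac{\log4}3\Big)^{-1/2}=0.8742\ldots<\frac78 .
$$

*Proof.* Let $\mathcal P$ be the set of momenta with $0<p^2\le4\pi z$, so that $|\mathcal P|\sim zV$. Put

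$$
\hat h(p)=V^{-1/2}\!\int he^{-ipx},\qquad \varrho(p)=\sum_iq_ie^{-ipr_i},\qquad
Q(h)=\frac14\sum_{p\in\mathcal P}\frac{|\hat h(p)|^2}{\hat C(p)} .
$$

Jensen's inequality gives

$$
E\log D\le EQ+\log E\big[De^{-Q}\big]. \tag{14}
$$

The massless field is Gaussian up to $\nu$ vortices, so $EQ=|\mathcal P|/4+O(\nu^2\log|\mathcal P|)$. A Gaussian integral gives

$$
\mathbb E\,e^{-Q(h+u)}=(3/2)^{-|\mathcal P|/2}e^{-\tilde U},\qquad
\tilde U=\frac1{6V}\sum_{p\in\mathcal P}\hat C(p)\,|\varrho(p)|^2\ge0 .
$$

Insert this in Eq. (9), use Eq. (10), and drop the constraint on the total charge. This yields

$$
E\big[De^{-Q}\big]\le c\,e^{zV}(3/2)^{-|\mathcal P|/2}\;\mathsf E\,e^{-U_v-\tilde U}. \tag{15}
$$

Under $\mathsf E$, the two kinds of charge form independent Poisson processes with intensities $z\varpi_\pm/2$.

In case B we remove $U_v$ by Hölder's inequality. For fixed $n>1$,

$$
\mathsf E\,e^{-U_v-\tilde U}\le(\mathsf E\,e^{-nU_v})^{1/n}\,(\mathsf E\,e^{-\tilde U})^{1-1/n}.
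$$

We apply the Mayer expansion [17] in the following form. Suppose a pair energy is at least $-sN$, and its Mayer function has integral at most $J$ in absolute value. Then the logarithm of its Poisson average is $O(z^2VJe^{4s})$ whenever $zJe^{2s}$ is small enough. For $nU_v$, both $J$ and $e^s$ are bounded by powers of $1/\eta\approx\log(1/m)$. Hence $\log\mathsf E\,e^{-nU_v}=o(zV)$. We let $n\to\infty$ at the end.

To bound $\mathsf E\,e^{-\tilde U}$, let $\sigma$ be the real Gaussian field with multiplier $\hat C/3$ on $\mathcal P$ and zero elsewhere. Then $e^{-\tilde U}=\mathbb E_\sigma e^{i\sum q_i\sigma(r_i)}$. Averaging over the Poisson processes and taking absolute values, we get

$$
\mathsf E\,e^{-\tilde U}\le\Phi(z),\qquad
\Phi(t)=\mathbb E_\sigma\exp\Big(t\int(\cos\sigma-1)\,d\varpi\Big),\qquad \varpi=\tfrac12(\varpi_++\varpi_-).
$$

Let $\langle\cdot\rangle_t$ be the corresponding Gibbs average, and let $H$ be its energy, including the Gaussian part. We estimate $\langle\cos\sigma(x)\rangle_t$ for $0\le t\le z$ by Mermin's argument [18]. Differentiate in the direction

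$$
f(y)=\frac1V\sum_{p\in\mathcal P}\frac{e^{ip(y-x)}}{3/\hat C(p)+z},\qquad
B:=f(x)\longrightarrow\int_0^1\frac{ds}{1+3s}=\frac{\log4}3 .
$$

We have $\int f^2d\varpi=\int f^2dy$. In case B this holds because all momenta in $f^2$ are smaller than $2\pi/\eta$. Therefore $\partial_f^2H\le B$. Integration by parts gives

$$
B\langle\cos\sigma(x)\rangle_t=\langle\sin\sigma(x)\,\partial_fH\rangle_t,\qquad
\langle(\partial_fH)^2\rangle_t=\langle\partial_f^2H\rangle_t\le B .
$$

By the Cauchy–Schwarz inequality, $B\langle\cos\sigma(x)\rangle_t^2\le1-\langle\cos\sigma(x)\rangle_t^2$. Thus $\langle\cos\sigma(x)\rangle_t\le(1+B)^{-1/2}$. Integrating $(\log\Phi)'$ from $0$ to $z$ gives

$$
\log\Phi(z)\le zV\big[(1+B)^{-1/2}-1\big].
$$

Combining this with Eqs. (14) and (15) proves the lemma. ∎

Case A of the lemma is Eq. (7).

For the lower bound in Theorem 2(a), let $\nu=0$ and divide the unit torus into $k=j^2$ equal cells. In each cell choose two squares $B^\pm$ of side $1/(10j)$, at distance at least $1/(5j)$ from each other and from the cell boundary. In the expansion of $\prod(1+\mu^2/\xi_n^2)$, keep only the $k$th term, and only configurations with one charge of the matching sign in each square. Permutations of the charges cancel the factorials.

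Smear each charge over a disc of radius $1/(20j)$. Every pair interaction changes by the same constant $O(j^{-2})$, and each self-interaction is $2\log j+O(1)$. The smeared charge in a cell is the divergence of a field that is supported in the cell and has bounded $L^2$ norm. So the total smeared energy is $O(k)$, and the product in Eq. (8) equals $j^{2k}e^{O(k)}$.

The logarithm of $\vartheta(\sum q_ir_i-a)/\vartheta(a)$ has bounded mean, because $a$ is independent of $h$ and has a bounded density. Scaling and Kahane's convexity inequality [13] give $\mathbb E\log M_\pm(B^\pm)\ge-3\log j-c$. Jensen's inequality now yields

$$
E_0\sum_n\log(1+\mu^2/\xi_n^2)\ge2k\log(\mu/k)-c'k .
$$

Choosing $k$ close to a small multiple of $\mu$ completes the proof of Theorem 2(a). ∎

**(iii)** We turn to the smallest eigenvalue and to the fluctuations. For Theorem 2(b), choose distinct points $x_0,\dots,x_\nu,y$ and a value of $a$ with $\Delta_1\neq0$. Then, in local unitary frames,

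$$
\max_i\Big|S(x_i,y)-\sum_jt_j\theta_j(x_i)\Big|\ge c\,(1+|t|)\qquad\text{for all }t\in\mathbb C^\nu .
$$

By continuity, this persists for nearby $a$ and for $x_i$ in small separated discs $B_i$. It also persists when $S(\cdot,y)$ is replaced by any average over a small disc $B'$ around $y$. Applying the operator (5) to the indicator of $B'$ therefore gives

$$
\xi_1^{-2}\ge c\,M_-(B')\min_iM_+(B_i).
$$

Let $F$ be $\min_iM_+(B_i)^2$ times the Gram determinant of the $\theta_j$ over $\bigcup B_i$. This Gram determinant is positive and at most $\Gamma$. Shifting $h$ by $-G(\cdot-y)-G(\cdot-y')$, with $y,y'\in B'$, changes $F$ by at most a bounded factor. By Eq. (11), the Gaussian shift formula passes to the limit for $y\ne y'$. Hence

$$
\mathbb E\big[M_-(B')^2F\big]\ge c\,\mathbb EF\iint_{B'\times B'}\frac{dy\,dy'}{|y-y'|^2}=\infty .
$$

Integrating over $a$ gives $E_0\xi_1^{-4}=\infty$. The massive weight is at least $\mu^2/\xi_1^2$, so $E_\mu\xi_1^{-2}=\infty$ for $\mu>0$. ∎

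For Theorem 2(c), regard the terms $X_k$ as defining a joint law of $k$, $h$ and $a$. Given the gauge field, $k$ has probability proportional to the term of order $\mu^{2k}$ in $\prod(1+\mu^2/\xi_n^2)$. Its conditional mean is therefore $N_\mu$. By Eq. (13) and the asymptotics of $I_\nu$,

$$
Ek=\mu/2+O(1),\qquad {\rm Var}\,k=\mu/4+O(1).
$$

This gives the mean of $N_\mu$ and the upper bound on its variance.

For the lower bound, take $\mathcal P$ as in case A and consider

$$
\Omega=\sum_{p\in\mathcal P}\big|\hat h(p)/\hat C(p)\big|^2=\sum_{p\in\mathcal P}|\zeta_p+\varrho(p)|^2 .
$$

The $\zeta_p$ are Gaussian, independent of the charges, and satisfy $E|\zeta_p|^2=p^2/4\pi\le\mu$. Given $k$, the mean of $\Omega$ is $|\mathcal P|N$ plus a constant. Its conditional variance is $O(|\mathcal P|(\mu+N)^2)$, because distinct pairs of uniform points make uncorrelated contributions to $\sum|\varrho(p)|^2$. Thus

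$$
{\rm Var}\,\Omega=O(\mu^3),\qquad
{\rm Cov}(N_\mu,\Omega)={\rm Cov}(k,\Omega)=2|\mathcal P|\,{\rm Var}\,k\sim\mu^2/2 .
$$

The Cauchy–Schwarz inequality gives ${\rm Var}\,N_\mu\ge c\mu$. ∎

**(iv)** Finally we prove Theorem 3, by comparing $K$ with the lattice operator $\hat K$ of case B. Let $n(s;R)$ be the number of singular values of $R$ that are at least $s$. It obeys $n(s+t;R+R')\le n(s;R)+n(t;R')$.

For $\nu=0$ the bundle is trivial, and we take the constant gauge potential in the first Brillouin zone. After removing its zero Fourier mode, which has rank one, $S$ satisfies $|\nabla^jS|\le c_j|x-y|^{-1-j}$ uniformly in $a$ and $L$. Introduce the intermediate kernel

$$
K'(x,y)=e^{h(x)/2}\,S([x]_+,[y]_-)\,e^{-h(y)/2}.
$$

Up to an operator of rank two, we may estimate $K-K'$ using these bounds on $S$.

Partition $T\times T$ into a strip of bounded width around the diagonal and products $B\times B'$ of dyadic squares. These squares have side $\ell\ge1$ and mutual distance comparable to $\ell$. There are $O(V/\ell^2)$ products of each size. On the strip, Eq. (12) applies uniformly in $\eta$, because $|[x]_+-[y]_-|\ge|x-y|/5$.

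On a slight enlargement of $B\times B'$, a Fourier expansion writes $\nabla S$ as a sum of terms $\alpha f(x)g(y)$ with $|f|,|g|\le1$ and $\sum|\alpha|\le c\ell^{-2}$. Integrate along the segment from $(x,y)$ to $([x]_+,[y]_-)$. This bounds the trace norm of the corresponding block of $K-K'$ by

$$
c\,\eta\,\ell^{-2}\Big(\int_Be^{h}\int_{B'}e^{-h}\Big)^{1/2}.
$$

Since $\mathbb E\,e^{h(x)-h(y)}\le c(1+|x-y|)^2$, this has mean $O(\eta\ell)$. The sum over all blocks is $O(\eta V)$. For fixed $0<\delta<1$ we conclude that

$$
E_{L,0}\,n(\delta/\lambda;K-K')\le2+cV\big[\eta\lambda/\delta+(\lambda/\delta)^4\big]. \tag{16}
$$

Next, call a cell $\{x:[x]_\pm=r\}$ bad if $h$ oscillates by more than $\delta$ on it. The increments of $h$ within a cell have variance $O(\eta^2\log(1/\eta))$. By Gaussian concentration, a cell is bad with probability at most $\exp(-c\delta^2\eta^{-3/2})$ for small $\eta$. With our choice of $\eta$, the expected number of bad cells is $o(m)V$.

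The kernel $K'$ is obtained from $\hat K$ by multiplying on the left and on the right by functions that are at most $e^{\delta/2}$ on good cells. Each bad cell contributes rank at most one. Together with Eq. (16), this gives, uniformly for $\lambda\le m/\delta$,

$$
\liminf_L\,V^{-1}E_{L,0}\,n(1/\lambda;\hat K)\ge\mathcal N\big((1-\delta)e^{-\delta}\lambda\big)-o(m).
$$

Suppose that $\mathcal N(\lambda)\ge\rho\lambda$ for all small $\lambda$. In the identity

$$
\log\det(1+m^2\hat K^\dagger\hat K)=\int_0^\infty n(1/\lambda;\hat K)\,\frac{2m^2\,d\lambda}{\lambda(\lambda^2+m^2)},
$$

keep only the range $\delta m\le\lambda\le m/\delta$. Fatou's lemma and case B of the Lemma give

$$
\rho\,(1-\delta)e^{-\delta}\int_\delta^{1/\delta}\frac{2\,ds}{1+s^2}\le c_*\Sigma .
$$

Letting $\delta\to0$ yields $\pi\rho\le c_*\Sigma<\frac78\Sigma$, which proves Theorem 3. ∎

In conclusion, the one-flavor Schwinger model has a nonzero condensate, a microscopic Dirac spectrum, and the partition function of chiral RMT in every topological sector. Yet that spectrum is not the RMT spectrum. The exact relation between the condensate and the *massive* density remains valid, since $2E_\mu N_\mu/\mu\to1$. What fails is the replacement of the massive density by the massless one, which is harmless in matrix models. We have not computed the exact massless density at the origin, and the constant $7/8$ is not optimal. The massive results are proved at fixed point splitting, although the limit does not depend on it. The mechanism is specific to two dimensions and does not contradict the RMT conjecture for four-dimensional QCD.
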